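\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}
\declaretheorem[sibling=theorem,style=definition]{remark}

\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\ap}{\mathtt{AP}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\FS}{\hat{\mathtt{F}}}
\newcommand{\Pos}{\LTL_{\FS,\land,\lor,\top,\bot}[\ap]}
\newcommand{\Neg}{\LTL_{\FS,\land,\lor,\neg,\top,\bot}[\ap]}
\newcommand{\cyc}[1]{\langle #1\rangle}
\newcommand{\wlo}{w^{\downarrow}}
\newcommand{\whi}{w^{\uparrow}}
\renewcommand{\phi}{\varphi}

\title{Characterizing Monotone Eventuality Formulas\\
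by Transfinite Examples: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fragment of Linear Temporal Logic (LTL) built from finitely
many propositions using the strict eventuality operator, $\land$, $\lor$,
$\top$ and $\bot$. Ten Cate, Fisman, Ohayon and Sestic proved that each of its
formulas is uniquely characterized, within the fragment, by finitely many
labeled examples that are finitely presentable words of length below
$\omega^2$. We give a short, self-contained proof of this theorem. In place of
their recursive constructions of positive and negative examples, we use one
explicit list of words, which depends only on the set of propositions and on
the number of temporal operators in the formula. For a fixed set of
propositions, this also lowers the bound on the size of a characterization from
doubly to singly exponential. Finally, the same argument gives finite
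characterizations by schematic examples over finite words, even when negation
is added to the fragment.
\end{abstract}

\section{Introduction}

Requirements written in Linear Temporal Logic (LTL)~\cite{Pnueli77} are often
explained by showing some behaviors that they allow and some that they forbid.
Such an explanation is complete if, up to equivalence, only one formula of the
language at hand agrees with it. The examples are then said to \emph{uniquely
characterize} the formula, or to form a \emph{teaching set} for
it~\cite{GoldmanKearns95}. Finite words are too weak for this purpose even for
formulas that use only $\F$ and $\land$~\cite{Fortin22}. Ten Cate, Fisman,
Ohayon and Sestic~\cite[Theorem~6.1]{CFOS26} discovered that transfinite words
do suffice for the whole \emph{monotone eventuality fragment} $\Pos$, where
$\ap$ is a finite set of propositions and $\FS$ means ``at some strictly later
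position''.

Their proof builds the positive examples by recursion on the formula, handling
conjunction by an interleaving operation. It then builds the negative examples
by a second recursion, which blocks every embedding of every positive example.
Each construction needs its own soundness and completeness arguments. In this
paper we ask: \emph{can the examples simply be written down in advance?}

They can. Given a formula and a finite word, mark the initial position and the
\emph{last} witness of each eventuality. The gaps left by the marks can be
erased, or blown up to periodic $\omega$-words, and the truth value of the
formula does not change. The word is thus squeezed between two words with short
descriptions.

\begin{example}\label{ex:intro}
Let $\phi=\FS(p\land\FS q)$. In the word $w$ below, $q$ holds for the last time
at position~$3$, and $p\land\FS q$ never holds. We therefore mark positions $0$
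and $3$. Erasing the two gaps gives $\wlo$, and cycling through their letters
gives $\whi$:
\[
\wlo=\underline{\emptyset}\;\underline{\{p,q\}},\qquad
w=\underline{\emptyset}\;\{q\}\emptyset\;\underline{\{p,q\}}\;
   \{p\}\emptyset\{p\},\qquad
\whi=\underline{\emptyset}\,(\emptyset\{q\})^\omega\,
   \underline{\{p,q\}}\,(\emptyset\{p\})^\omega .
\]
All three words falsify $\phi$. Formulas of the fragment stay true when letters
are inserted after the initial position. Hence any of them that agrees with
$\phi$ on $\wlo$ and $\whi$ also agrees with it on $w$.
\end{example}

This idea gives the following results.
\begin{enumerate}
\item We reprove the theorem of ten Cate et al.\ in full
(Theorem~\ref{thm:main}). The proof consists of a routine preservation lemma
and one lemma on last witnesses. It takes about a page and relies on no outside
results.
\item For fixed $\ap$, our characterization of $\phi$ has size
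$2^{O(|\phi|)}$, where the bound in~\cite{CFOS26} is doubly exponential
(Remark~\ref{rem:size}).
\item Over finite words, we obtain finite characterizations by schematic
examples for the fragment extended with negation
(Corollary~\ref{cor:schematic}).
\end{enumerate}
Complete proofs are in the appendix.

\paragraph*{Related work}
Unique characterizations of temporal formulas by finite words were studied by
Fortin et al.~\cite{Fortin22}. The closest work to ours is~\cite{CFOS26}. From
there we take the theorem, the setting, and the strategy of reducing to finite
words and then using monotonicity to pass labels upwards from positive examples
and downwards from negative ones. Lemma~\ref{lem:preservation} is a version of
their monotonicity and finite-witness lemmas, and we prove it again here. What
changes is the choice of the examples and the argument that they suffice.

Keeping only last witnesses is the classical way to obtain small models for
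temporal logic with $\F$ alone. It goes back to Ono and
Nakamura~\cite{OnoNakamura80} and to Sistla and Clarke~\cite{SistlaClarke85}.
It is also known that the languages of finite words definable with $\FS$ and
Boolean connectives are finite unions of products of letters and starred
subalphabets; see~\cite[Section~2.3]{Bojanczyk20}, and~\cite{BrzozowskiFich80}
for the underlying language theory. Lemma~\ref{lem:gaps} is a variant of these
facts in which the gaps may be refilled with infinite words. Our contribution
is the observation that this one lemma supplies both the positive and the
negative examples.

Another possible route to the negative examples is the general theorem that a
subword-closed language is a finite union of ideals, each described by a simple
product expression~\cite{Abdulla04,Ideals19}. We need neither that theorem nor
the well-quasi-order theory behind it. Our set of examples is finite because
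there are only finitely many products of bounded length. Karandikar and
Schnoebelen~\cite[Section~5]{KS19} argue in a similar way when they study
downward closures of languages.

\section{Preliminaries}

\paragraph*{Transfinite words}
Throughout, $\ap$ is a finite set of atomic propositions, and the elements of
$\Sigma=2^{\ap}$ are called \emph{letters}. A \emph{word} is a map
$w:\alpha\to\Sigma$ whose domain $\alpha$, the \emph{length} of $w$, is a
countable ordinal. The ordinals $i<\alpha$ are its \emph{positions}, and $w[i]$
is the letter at position $i$. Words are non-empty unless we say otherwise. We
write $uv$ for $u$ followed by $v$, and $u^\omega$ for $uuu\cdots$. A word is
\emph{finitely presentable} if it is obtained from letters by finitely many
applications of these two operations.

\paragraph*{Linear Temporal Logic}
For a set $O$ of connectives, $\LTL_O[\ap]$ consists of the formulas built from
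$\ap$ with the connectives in $O$. The only temporal operator we need is the
strict eventuality $\FS=\X\F$. Truth at a position $i$ of a word $w$ is given
by the usual Boolean clauses together with
\[
w,i\models p \iff p\in w[i],
\qquad\qquad
w,i\models\FS\chi \iff w,j\models\chi\text{ for some position }j>i.
\]
We write $w\models\phi$ for $w,0\models\phi$. The non-strict eventuality
$\F\chi$ can be expressed as $\chi\lor\FS\chi$.

\section{Unique Characterizations}

A \emph{labeled example} is a word together with a sign $+$ or $-$. A formula
\emph{fits} a set $E$ of labeled examples if it is true in those labeled $+$
and false in those labeled $-$. The set $E$ \emph{uniquely characterizes}
$\phi$ relative to a fragment if $\phi$ fits $E$ and every formula of the
fragment that fits $E$ agrees with $\phi$ on all words, of every countable
length. A fragment \emph{admits finite characterizations} if each of its
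formulas is uniquely characterized, relative to the fragment, by a finite set.
These are the notions used in~\cite{CFOS26}.

\section{Characterizations over Transfinite Words}\label{sec:transfinite}

The theorem to be proved is the following.

\begin{restatable}[ten Cate, Fisman, Ohayon and Sestic]{theorem}{thmMain}
\label{thm:main}
For every finite set $\ap$, the fragment $\Pos$ admits finite
characterizations. Moreover, the examples can be taken to be finitely
presentable words of length less than $\omega^2$.
\end{restatable}

We begin by listing the examples. Fix a linear order on $\Sigma$. For a
non-empty set of letters $B=\{b_1<\dots<b_n\}$ put
$\cyc{B}=(b_1\cdots b_n)^\omega$. If $B$ is empty, let $\cyc{B}$ be the empty
word.

\begin{definition}[Test words]
For $d\in\mathbb{N}$, let
\[
T_d=\bigl\{\,a_0\cyc{B_0}\,a_1\cyc{B_1}\cdots a_k\cyc{B_k}\;\bigm|\;
0\le k\le d,\ a_i\in\Sigma,\ B_i\subseteq\Sigma\,\bigr\}.
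\]
\end{definition}

The set $T_d$ is finite, and its members are finitely presentable words of
length at most $\omega\cdot(d+1)$. We will show that a formula of the fragment
with at most $d$ occurrences of $\FS$ is uniquely characterized by its truth
values on $T_d$. No bound is placed on the size of the competing formulas.

All that we need to know about a competing formula is how it behaves when
positions are deleted. Write $u\preceq w$ if $u$ is obtained from $w$ by
deleting a set of positions that does not contain~$0$.

\begin{restatable}[Preservation]{lemma}{lemPreservation}
\label{lem:preservation}
Let $\psi\in\Pos$ and let $w$ be a word.
\begin{enumerate}
\item[(a)] If $u\preceq w$ and $u\models\psi$, then $w\models\psi$.
\item[(b)] If $w\models\psi$, then $u\models\psi$ for some finite $u\preceq w$.
\end{enumerate}
\end{restatable}

The second lemma concerns the target formula. It is proved by marking last
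witnesses as in Example~\ref{ex:intro}. Allowing negation costs nothing and
will be useful in Section~\ref{sec:schematic}.

\begin{restatable}[Refilling the gaps]{lemma}{lemGaps}\label{lem:gaps}
Let $\phi\in\Neg$ have at most $d$ occurrences of $\FS$. Every finite word $w$
has a factorization
\[
w=a_0x_0\,a_1x_1\cdots a_kx_k\qquad(0\le k\le d)
\]
into letters $a_i$ and possibly empty words $x_i$ with the following property.
If $v=a_0y_0\,a_1y_1\cdots a_ky_k$, where each $y_i$ is an empty, finite or
infinite word all of whose letters occur in $x_i$, then $v\models\phi$ if and
only if $w\models\phi$.
\end{restatable}

Taking each $y_i$ to be empty gives a test word $\wlo\preceq w$. Letting each
$y_i$ cycle through the letters of $x_i$ gives a test word $\whi\succeq w$. Both
get the same label as $w$, so Lemma~\ref{lem:preservation}(a) forces every
fitting formula to agree with $\phi$ on $w$. Lemma~\ref{lem:preservation} also
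extends this agreement from finite words to all words, which proves
Theorem~\ref{thm:main}.

\begin{remark}\label{rem:size}
There are $N=|\Sigma|\cdot2^{|\Sigma|}\ge2$ choices for a pair $(a_i,B_i)$, so
$|T_d|\le N+\dots+N^{d+1}\le 2N^{d+1}$. Each test word is written with at most
$(d+1)(|\Sigma|+1)$ letters. For fixed $\ap$, the characterization of $\phi$
therefore has total size $2^{O(|\phi|)}$. The bound
in~\cite[Remark~6.10]{CFOS26} is doubly exponential in $|\phi|$. Note that $N$
is itself doubly exponential in $|\ap|$, so we claim the improvement only for
fixed $\ap$.
\end{remark}

\section{Finite Words Again: Schematic Examples}\label{sec:schematic}

Following~\cite{CFOS26}, a \emph{schematic example} is a regular expression $r$
without union and without nested stars, whose atoms are Boolean expressions
over $\ap$. An atom matches the letters that satisfy it. A formula fits $(r,+)$
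if it is true in every word matching $r$, and it fits $(r,-)$ if it is false in
every such word.

A starred atom describes all finite refillings of a gap at once. So
Lemma~\ref{lem:gaps} applies directly, and monotonicity is no longer needed.

\begin{restatable}{corollary}{corSchematic}\label{cor:schematic}
Let $\ap$ be finite. Every $\phi\in\Neg$ fits a finite set of labeled schematic
examples such that every LTL formula over $\ap$ fitting this set agrees with
$\phi$ on all finite words.
\end{restatable}

This contains~\cite[Theorem~7.2]{CFOS26}, which treats the fragment without
negation. In language-theoretic terms, it is the known decomposition into
products recalled in the introduction, applied to both $\phi$ and $\neg\phi$.

\section{Conclusion}

We have seen that a formula of $\Pos$ with $d$ temporal operators is
determined, within this fragment, by its values on an explicit finite set
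$T_d$. The reason is that the last witnesses leave at most $d+1$ gaps in any
finite word. This also explains the bound $\omega^2$, since each gap
contributes at most one copy of $\omega$. The set $T_d$ was chosen for ease of
proof and is not meant to be minimal. A natural next step is to study how
efficiently a smallest characterization can be computed from a given formula.

\begin{thebibliography}{99}

\bibitem{Abdulla04}
P.~A. Abdulla, A.~Collomb-Annichini, A.~Bouajjani, and B.~Jonsson.
Using forward reachability analysis for verification of lossy channel systems.
\emph{Formal Methods in System Design}, 25(1):39--65, 2004.

\bibitem{Bojanczyk20}
M.~Boja\'nczyk.
Languages recognised by finite semigroups, and their generalisations to objects
such as trees and graphs, with an emphasis on definability in monadic
second-order logic. arXiv:2008.11635, 2020.

\bibitem{BrzozowskiFich80}
J.~A. Brzozowski and F.~E. Fich.
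Languages of $\mathcal{R}$-trivial monoids.
\emph{Journal of Computer and System Sciences}, 20(1):32--49, 1980.

\bibitem{CFOS26}
B.~ten Cate, D.~Fisman, R.~Ohayon, and P.~Sestic.
Characterizing LTL formulas by examples.
In \emph{MFCS 2026}, volume 386 of \emph{LIPIcs}, 2026.
Statement numbers refer to the full version, arXiv:2604.22097.

\bibitem{Fortin22}
M.~Fortin, B.~Konev, V.~Ryzhikov, Y.~Savateev, F.~Wolter, and M.~Zakharyaschev.
Unique characterisability and learnability of temporal instance queries.
In \emph{KR 2022}, pages 163--173, 2022.

\bibitem{GoldmanKearns95}
S.~A. Goldman and M.~J. Kearns.
On the complexity of teaching.
\emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{Ideals19}
J.~Goubault-Larrecq, S.~Halfon, P.~Karandikar, K.~Narayan Kumar, and
Ph.~Schnoebelen.
The ideal approach to computing closed subsets in well-quasi-ordering.
arXiv:1904.10703, 2019.

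\bibitem{KS19}
P.~Karandikar and Ph.~Schnoebelen.
The height of piecewise-testable languages and the complexity of the logic of
subwords. \emph{Logical Methods in Computer Science}, 15(2), 2019.

\bibitem{OnoNakamura80}
H.~Ono and A.~Nakamura.
On the size of refutation Kripke models for some linear modal and tense logics.
\emph{Studia Logica}, 39(4):325--333, 1980.

\bibitem{Pnueli77}
A.~Pnueli.
The temporal logic of programs. In \emph{FOCS 1977}, pages 46--57, 1977.

\bibitem{SistlaClarke85}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM}, 32(3):733--749, 1985.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:transfinite}}

\lemPreservation*

\begin{proof}[Proof of Lemma~\ref{lem:preservation}]
For a set $P$ of positions of $w$ and $i\in P$, write $P,i\models\psi$ if
$\psi$ holds at $i$ once the positions outside $P$ are deleted. Thus
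$P,i\models\FS\chi$ means that $P,j\models\chi$ for some $j\in P$ with $j>i$.

(a) If $P\subseteq Q$, then $P,i\models\psi$ implies $Q,i\models\psi$. This
follows by induction on $\psi$: atoms and constants do not depend on $P$, the
connectives $\land$ and $\lor$ are monotone, and a witness $j\in P$ also lies
in $Q$. Now take $i=0$, let $P$ be the set of positions kept in $u$, and let
$Q$ be the set of all positions.

(b) We show by induction on $\psi$ that $w,i\models\psi$ implies
$P,i\models\psi$ for some finite $P\ni i$. For atoms and constants take
$\{i\}$. For a disjunction take the set given by a true disjunct. For a
conjunction take the union of the sets given by the two conjuncts. For
$\FS\chi$, choose $j>i$ with $w,j\models\chi$ and add $i$ to the set given by
$\chi$ and $j$. In the last two cases, enlarging the sets preserves truth by
the proof of~(a). Now take $i=0$.
\end{proof}

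\lemGaps*

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Mark position $0$ of $w$. For each subformula $\FS\chi$ of $\phi$ such that
$\chi$ holds somewhere in $w$, also mark the last position where $\chi$ holds;
it exists because $w$ is finite. At most $d+1$ positions are marked. Let
$a_0,\dots,a_k$ be the letters at these positions, in order, and let
$x_0,\dots,x_k$ be the unmarked stretches that follow them.

Let $v=a_0y_0\cdots a_ky_k$ be as in the statement. Define a map $\pi$ from the
positions of $v$ to those of $w$ as follows. The position of the displayed
$a_i$ in $v$ is sent to the position of the displayed $a_i$ in $w$. A position
inside $y_i$ is sent to any position inside $x_i$ that carries the same letter.
Then $\pi$ preserves letters and $\pi(0)=0$. It need not preserve the order
within a gap, but it never moves a position across a mark: if $m$ is a marked
position of $w$ and $m'$ is its copy in $v$, then for every position $j$ of $v$,
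\begin{equation}\label{eq:marks}
j<m'\iff\pi(j)<m
\qquad\text{and}\qquad
j>m'\iff\pi(j)>m .
\end{equation}
We prove by induction on the subformulas $\theta$ of $\phi$ that
\[
v,j\models\theta\iff w,\pi(j)\models\theta
\qquad\text{for all positions $j$ of $v$.}
\]
The lemma is the case $\theta=\phi$, $j=0$. Atoms, constants and Boolean
connectives are immediate, so let $\theta=\FS\chi$. If $\chi$ holds nowhere in
$w$, then by the induction hypothesis it holds nowhere in $v$, and both sides
are false. Otherwise, the last position $m$ of $w$ where $\chi$ holds is
marked. By the induction hypothesis and~\eqref{eq:marks}, $\chi$ holds in $v$
at $m'$ and at no later position. Hence
\[
v,j\models\FS\chi\iff j<m'\iff\pi(j)<m\iff w,\pi(j)\models\FS\chi.\qedhere
\]
\end{proof}

\thmMain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi\in\Pos$ have at most $d$ occurrences of $\FS$, and label each word of
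$T_d$ by the truth value of $\phi$. This is a finite set of finitely
presentable examples of length at most $\omega\cdot(d+1)<\omega^2$, and $\phi$
fits it. Suppose that $\psi\in\Pos$ fits it too, so that $\phi$ and $\psi$
agree on $T_d$.

First let $w$ be finite. Write $w=a_0x_0\cdots a_kx_k$ as in
Lemma~\ref{lem:gaps}, let $B_i$ be the set of letters occurring in $x_i$, and
put
\[
\wlo=a_0a_1\cdots a_k,
\qquad\qquad
\whi=a_0\cyc{B_0}\,a_1\cyc{B_1}\cdots a_k\cyc{B_k}.
\]
Both words belong to $T_d$, and by Lemma~\ref{lem:gaps} the formula $\phi$ has
the same truth value in $\wlo$, $w$ and $\whi$. Each letter of the finite word
$x_i$ occurs infinitely often in $\cyc{B_i}$, so $x_i$ is a subsequence of
$\cyc{B_i}$. Thus $\wlo\preceq w\preceq\whi$. Using
Lemma~\ref{lem:preservation}(a) for $\psi$, we get
\[
w\models\phi\;\Rightarrow\;\wlo\models\phi\;\Rightarrow\;\wlo\models\psi
\;\Rightarrow\;w\models\psi\;\Rightarrow\;\whi\models\psi
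\;\Rightarrow\;\whi\models\phi\;\Rightarrow\;w\models\phi .
\]
So $\phi$ and $\psi$ agree on all finite words.

Now let $w$ be any word satisfying one of the two formulas. By
Lemma~\ref{lem:preservation}(b), some finite $u\preceq w$ satisfies that
formula, and hence both. By Lemma~\ref{lem:preservation}(a), $w$ satisfies
both.
\end{proof}

\section{Proofs for Section~\ref{sec:schematic}}

\corSchematic*

\begin{proof}[Proof of Corollary~\ref{cor:schematic}]
For each $B\subseteq\Sigma$, fix a Boolean expression $\beta_B$ satisfied by
exactly the letters in $B$. Let $\phi$ have $d$ occurrences of $\FS$. Given a
finite word $w$, factor it as in Lemma~\ref{lem:gaps}, let $B_i$ be the set of
letters occurring in $x_i$, and put
\[
r_w=\beta_{\{a_0\}}\,(\beta_{B_0})^*\cdots\beta_{\{a_k\}}\,(\beta_{B_k})^* .
\]
Label the schematic example $r_w$ by the truth value of $\phi$ in $w$. By
Lemma~\ref{lem:gaps}, $\phi$ has this truth value in every word matching $r_w$,
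so $\phi$ fits the example. Since $k\le d$, only finitely many labeled examples
arise as $w$ ranges over the finite words. Each finite word $w$ matches $r_w$,
so a formula that fits all these examples agrees with $\phi$ on $w$.
\end{proof}

\end{document}
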